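# The Mixed Value of Zero-Sum Hybrid Games with Triggered Jumps and Transversal Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player zero-sum games for hybrid systems whose jumps are either triggered by the joint input or forced at a guard. The input sets are compact, the triggering rule is locally constant, flows meet the guard transversally, and jumps do not land on it. The players randomize at sampling instants. The value is defined by letting the sampling period vanish and then removing a truncation in state and hybrid time. Suppose the stage costs are nonnegative and the terminal cost is zero or, more generally, that the terminal cost is a storage function. We prove that the value exists and is the least viscosity supersolution, above the terminal cost, of Hamilton–Jacobi–Bellman–Isaacs equations built from the limit value of an absorbing game. No Isaacs condition, discounting, or controllability is needed, and Zeno solutions are allowed. When the value is finite and continuous, it solves the equations and the untruncated game has approximate saddle points. On a compact state space, strict dissipativity and a suitable supersolution give continuity, uniqueness, and stability in probability. Applications include inspection, timing, and bouncing ball games.

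## 1. Introduction

### 1.1 Background

In a hybrid game, two opponents influence a state that can both flow and jump. Leudo and Sanfelice [1] formulate such games for the systems of [2]. Their main result, [1, Theorem 4.1], is a verification theorem. It assumes that a continuously differentiable function satisfies one Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation on the flow set, another on the jump set, and a boundary condition. It concludes that this function is the value and that the optimizers in the equations form a pure saddle point.

These hypotheses are restrictive in three ways. The function has to be smooth. The min-max and max-min over pure inputs have to agree. Finally, both equations have to hold wherever flow and jump are both possible, so the timing of a jump cannot matter to either player. Existence of a solution and the extension to mixed strategies are left open in [1].

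Existence results are available for other models. Games with hybrid controls [3] and with thermostatic switching [4] have values under Isaacs-type conditions and discounting. Impulse games are treated in [5] using positive impulse costs and a priority rule. Recent work on hybrid reachability [6] lets the disturbance react to the control and assigns each discrete choice to one player.

For differential games without jumps, randomization removes the Isaacs condition [7, 8, 9], and [9] also covers finite-state Markov jumps with bounded rates. Instantaneous transitions decided by both players appear in stopping games [10] and in absorbing games [11, 12, 13]. There, no controlled flow is present and the first transition ends the interaction.

### 1.2 Contribution and Applications

We consider games that combine controlled flows, repeated jumps, and simultaneous randomized decisions on whether to jump. Our starting point is the following observation. Under fast sampling, an input that causes flow leaves the state almost unchanged, so nearly the same decision is faced again. An input that causes a jump ends this repetition. The local interaction is therefore an absorbing game. Denoting its limit value by $\mathcal A$, we obtain the equation

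$$\mathcal A\big[\,L_D+V\circ G-V\ \big|\ L_C+\langle\nabla V,F\rangle\,\big]=0,$$

where the first argument is the absorbing payoff. A second absorbing game gives the boundary condition at the guard.

For systems with compact input sets and the geometry in Assumption 2.1, the contributions are as follows.

- Theorem 4.2 shows that, if the terminal cost is a storage function, the mixed value exists and is the least supersolution above the terminal cost. No candidate solution is assumed.
- The same theorem contains a verification result for nonnegative stage costs. It applies to continuous viscosity solutions that are bounded along plays, without the Isaacs condition and without indifference between flow and jump.
- Theorem 5.1 gives conditions on a compact state space under which the value is the unique solution that matches the terminal cost, and the terminal set is stabilized.
- Section 6 shows that neither of the two absorbing games can be replaced by a one-shot game in mixed strategies.

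For this class of systems, these results answer both questions left open in [1]. They do not cover the unbounded inputs and arbitrary flow and jump sets allowed there, and the saddle points we obtain are approximate.

### 1.3 Notation

The distance from $x$ to $X$ is $|x|_X$, with $|x|_\emptyset=\infty$. The continuous real functions on $K$ form the space $C(K)$. We abbreviate lower and upper semicontinuous as lsc and usc. Balls are closed, and local extrema are relative to the state space $K$.

We use Hahn's insertion theorem in the following form. If $K\subset\mathbb R^n$ is closed, $z:K\to\mathbb R$ is usc, $v:K\to(-\infty,\infty]$ is lsc, and $z\le v$, then $z\le\psi\le v$ for some $\psi\in C(K)$.

## 2. Preliminaries

### 2.1 Hybrid Systems with Inputs

Let $K\subset\mathbb R^n$ be closed, and let $X\subset K$ be a closed, possibly empty, terminal set. Player $P_i$ selects $u_i$ in a nonempty compact Euclidean set $U_i$, and $U:=U_1\times U_2$. The vector $u_i$ may contain flow inputs, jump inputs, and logic inputs.

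Given a *trigger set* $\Delta\subset K\times U$ and a *guard* $\Gamma\subset K\setminus X$, consider

$$\mathcal H:\quad\begin{cases}\dot x=F(x,u), & (x,u)\in C:=(K\times U)\setminus\Delta,\\ x^+=G(x,u), & (x,u)\in D:=\Delta\cup(\Gamma\times U).\end{cases}\tag{1}$$

Write $\Omega:=K\setminus(\Gamma\cup X)$ and $\Delta_x:=\{u:(x,u)\in\Delta\}$.

**Assumption 2.1** (Data).

- **(A1)** The set $\Delta$ is open and closed in $K\times U$, the set $\Gamma\cup X$ is closed, and $K\setminus\Gamma$ is dense in $K$.
- **(A2)** The maps $F:\mathbb R^n\times U\to\mathbb R^n$ and $G:D\to K$ are continuous. The map $F$ is locally Lipschitz in $x$, uniformly in $u$, and solutions with constant input do not escape in finite time.
- **(A3)** If $x\in\Omega$ and $(x,u)\in C$, the flow from $x$ with constant input $u$ stays in $K$ for a positive time.
- **(A4)** For each $x\in\Gamma$ there is $\gamma\in C^1(\mathbb R^n)$ such that $\gamma(x)=0$, $\gamma\ge0$ on $K$ near $x$, and $\langle\nabla\gamma(x),F(x,u)\rangle<0$ for all $u\notin\Delta_x$.
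- **(A5)** $G(D)\cap\Gamma=\emptyset$.

By (A1) and compactness of $U$, the set $\Delta_x$ is locally constant in $x$. Thus triggering may depend on logic inputs and on logic modes. Condition (A4) says that flows point strictly out of $K$ at the guard. Neither (A4) nor (A5) has to hold uniformly near $X$, so impacts may accumulate there. Infinitely many consecutive triggered jumps are also possible.

### 2.2 Absorbing Games

Let $\mathcal P_i$ be the set of finitely supported probabilities on $U_i$. For bounded $f:U\to\mathbb R$, extended bilinearly, define

$$\operatorname{val}^+f:=\inf_{\mu_1\in\mathcal P_1}\sup_{u_2}f(\mu_1,u_2),\qquad \operatorname{val}^-f:=\sup_{\mu_2\in\mathcal P_2}\inf_{u_1}f(u_1,\mu_2).$$

For continuous $f$, the minimax theorem and uniform continuity show that both equal the value over Borel probabilities, denoted $\operatorname{val}f$.

Fix an open and closed set $\Sigma\subset U$. Let $a$ be continuous on $\Sigma$ and let $b$ be continuous on $U\setminus\Sigma$. We write $[a\,|\,b]$ for the function equal to $a$ on $\Sigma$ and to $b$ elsewhere. For $h\in(0,1]$, set

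$$f_h(r):=\operatorname{val}\,[\,a-r\ |\ h(b-r)\,].$$

This function is continuous, and $f_h(r+\varepsilon)\le f_h(r)-h\varepsilon$ for $\varepsilon>0$. It therefore has a unique zero $\mathcal A^h[a\,|\,b]$, and $f_h(r)$ has the sign of $\mathcal A^h[a\,|\,b]-r$. This zero is the discounted value of the game that stops with payoff $a$ on $\Sigma$, and otherwise pays $b$ and is repeated.

**Lemma 2.2** (Limit value). *The limit $\mathcal A[a\,|\,b]:=\lim_{h\to0}\mathcal A^h[a\,|\,b]$ exists and has the following properties.*

1. *As a function of $[a\,|\,b]$, it is nondecreasing, is positively homogeneous, and commutes with the addition of constants. In particular, it is 1-Lipschitz in the supremum norm.*
2. *If $\mathcal A[a\,|\,b]>0$, then $\operatorname{val}[a\,|\,tb]>0$ for all small $t>0$, and $\mathcal A[a\,|\,kb]\ge0$ for all $k>0$.*

Existence of the limit is due to Kohlberg [11] for finite action sets and to Rosenberg and Sorin [12] for compact ones. A proof is included in the Appendix. We write $\mathcal A_x$ when $\Sigma=\Delta_x$.

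## 3. Two-Player Zero-Sum Hybrid Games in Mixed Strategies

### 3.1 Game Formulation

Throughout, the stage costs $L_C:C\to\mathbb R$ and $L_D:D\to\mathbb R$ and the terminal cost $q:\mathbb R^n\to\mathbb R$ are continuous. Player $P_1$ minimizes and $P_2$ maximizes.

**Definition 3.1** (Round). Given a period $h\in(0,1]$, a state $x\in K\setminus X$, and an input $u$, the successor $x^+(x,u)$, duration $s(x,u)$, and cost $c(x,u)$ of a round are defined as follows.

1. If $(x,u)\in D$, then $x^+=G(x,u)$, $s=1$, and $c=L_D(x,u)$.
2. Otherwise, the state flows with constant input $u$ for time $h$, or until it meets $\Gamma\cup X$ if that happens earlier. Then $x^+$ is the final state, $s$ is the flow time, and $c$ is the integral of $L_C$.

By (A1) and (A3), the flow in item 2 remains in $C$.

A *play* starts at $x_0=\xi\in K\setminus\Gamma$. In round $k$, the players draw their inputs independently, which determines $x_{k+1}$, $s_k$, and $c_k$. The play ends if the state enters $X$. The rounds concatenate to a solution $\phi$ of (1), and $\tau_k:=\sum_{l<k}s_l$ is the elapsed hybrid time $t+j$.

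A *strategy* $\pi_i$ maps each finite history of states and inputs to $\mathcal P_i$. A *feedback* is a strategy that depends only on the current state. Only finitely many histories of each length have positive probability, so no measurability condition is imposed.

Let $I(t,j)$ be the stage cost accumulated up to $(t,j)$. The cost of a play is

$$\mathcal J:=\limsup\,\big(I(t,j)+q(\phi(t,j))\big).$$

Such limits are taken toward the end of $\operatorname{dom}\phi$, and denote the final value if the play ends.

**Assumption 3.2** (Storage function). The function $q$ is $C^1$, and

$$L_C+\langle\nabla q,F\rangle\ge0\ \text{ on }C,\qquad L_D+q\circ G-q\ge0\ \text{ on }D.\tag{2}$$

This holds for nonnegative stage costs and $q=0$. A nonnegative penalty for jumping into $X$ can be included in $L_D$.

### 3.2 Equilibrium Solution Concept

For $R\ge1$, let $Q_R:=\{x\in K:|x|\le R,\ |x|_X\ge1/R\}$. Let $\sigma_R$ be the first $k$ such that $x_k\notin\Gamma$ and either $x_k\notin Q_R$ or $\tau_k\ge R$. The truncated cost is

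$$\mathcal J_R:=\sum_{k<\sigma_R}c_k+q(x_{\sigma_R}).$$

Under Assumption 3.2, $\mathcal J_R$ increases to $\mathcal J$ along every play.

By (A5), the guard is reached only by flow. Any two consecutive rounds last at least $h$ in total, because a shortened flow either ends the play or is followed by a jump. Hence

$$\tau_{\sigma_R}\le R+2,\qquad h\sigma_R\le2R+5.\tag{3}$$

**Definition 3.3** (Value function). Under Assumption 3.2, the upper and lower values at $\xi\in K\setminus\Gamma$ are

$$\mathcal J^+(\xi):=\sup_R\limsup_{h\to0}\,\inf_{\pi_1}\sup_{\pi_2}\mathbb E\mathcal J_R,\qquad \mathcal J^-(\xi):=\sup_R\liminf_{h\to0}\,\sup_{\pi_2}\inf_{\pi_1}\mathbb E\mathcal J_R.$$

When they agree, their common value is denoted $\mathcal J^*(\xi)$. It may be infinite.

To treat the untruncated cost, we allow the sampling to become finer during a play. A *clock* consists of an integer $m_0\ge1$ and functions $h_m:K\setminus\Gamma\to(0,1]$ for $m\ge m_0$. Block $m$ starts at a state $\xi_m$, with $\xi_{m_0}=\xi$. It uses the period $h_m(\xi_m)$ and lasts $\sigma_m$ rounds, with time counted from the start of the block. Its last state is $\xi_{m+1}$.

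A statement holds *for all sufficiently fine clocks* if there are $m_0$ and positive functions $\bar h_m$ such that it holds for every clock that starts at $m_0$ and satisfies $h_m\le\bar h_m$.

**Definition 3.4** (Approximate saddle point). Given a clock and an initial state, $(\pi_1^*,\pi_2^*)$ is an *$\varepsilon$-saddle point at level $r$* if

$$\sup_{\pi_2}\mathbb E_{\pi_1^*,\pi_2}\mathcal J\le r+\varepsilon,\qquad \inf_{\pi_1}\mathbb E_{\pi_1,\pi_2^*}\mathcal J\ge r-\varepsilon.$$

### 3.3 Problem Statement

*Problem $(\diamond)$:* Given $\xi\in K\setminus\Gamma$, decide whether $\mathcal J^*(\xi)$ exists, characterize it by equations in the data, and find strategies that guarantee it up to any prescribed error.

## 4. Hamilton–Jacobi–Bellman–Isaacs Equations in Mixed Strategies

For $p\in\mathbb R^n$ and $\psi\in C(K)$, define the following functions of $u$:

$$\mathcal L_C(x,p):=L_C(x,\cdot)+\langle p,F(x,\cdot)\rangle,\qquad \mathcal L_D(x,\psi):=L_D(x,\cdot)+\psi(G(x,\cdot)).$$

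Set

$$H(x,r,p,\psi):=\mathcal A_x\big[\mathcal L_D(x,\psi)-r\ \big|\ \mathcal L_C(x,p)\big],\qquad x\in\Omega,$$

$$\Lambda(x,\psi):=\mathcal A_x\big[\mathcal L_D(x,\psi)\ \big|\ \operatorname{val}\mathcal L_D(x,\psi)\big],\qquad x\in\Gamma.$$

The *mixed HJBI equations* are

$$H(x,V(x),\nabla V(x),V)=0\qquad\forall x\in\Omega,\tag{4}$$

$$V(x)=\Lambda(x,V)\qquad\forall x\in\Gamma.\tag{5}$$

On $\Gamma$, the function $V$ represents the cost-to-go just before the guard is reached.

**Definition 4.1** (Viscosity solutions). Let $\rho\in\mathbb R$. An lsc function $v:K\to(-\infty,\infty]$ is a *$\rho$-supersolution at* $x\in K\setminus X$ if $v(x)=\infty$, or if the following holds for every $\psi\in C(K)$ with $\psi\le v$.

1. If $x\in\Omega$, then $H(x,v(x),\nabla\zeta(x),\psi)\le\rho$ for every $\zeta\in C^1(\mathbb R^n)$ such that $v-\zeta$ has a local minimum at $x$.
2. If $x\in\Gamma$, then $\Lambda(x,\psi)-v(x)\le\rho$.

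A usc function $z:K\to\mathbb R$ is a *$\rho$-subsolution at* $x$ if the same conditions hold with $\psi\ge z$, local maxima, and $\ge\rho$. We omit $\rho$ when it is zero, and omit $x$ when the property holds throughout $K\setminus X$. A *solution* is a function that is both a subsolution and a supersolution, and is therefore continuous.

By (A3), if a $C^1$ function has a local minimum at $x\in\Omega$, its derivative along $F(x,u)$ is nonnegative for all $u\notin\Delta_x$. Since $\mathcal A_x$ is monotone, every $C^1$ function that satisfies (4) and (5) pointwise is a solution.

**Theorem 4.2** (Mixed HJBI equations for Problem $(\diamond)$). *Let Assumption 2.1 hold. In items 1 and 2, let Assumption 3.2 hold as well.*

1. *(Existence and characterization.) There is a supersolution $V\ge q$ such that $V\le v$ on $K\setminus\Gamma$ for every supersolution $v\ge q$, and $V(x)=\liminf_{K\setminus\Gamma\ni y\to x}V(y)$ on $\Gamma$. The game has a value, and*
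$$\mathcal J^*(\xi)=V(\xi)\qquad\forall\xi\in K\setminus\Gamma.$$
*More precisely, for each $r>V(\xi)$, each $R$, and all small $h$, player $P_1$ has a feedback that guarantees $\mathbb E\mathcal J_R\le r$. For each $r<V(\xi)$ there is $R$ such that, for all small $h$, player $P_2$ has a feedback that guarantees $\mathbb E\mathcal J_R\ge r$.*

2. *(Necessity.) If $V$ is locally bounded, then $\overline V(x):=\limsup_{K\setminus\Gamma\ni y\to x}V(y)$, where $y=x$ is allowed off $\Gamma$, is a subsolution. If $V$ is finite and continuous, then it is a solution. In that case, for each $\xi\in K\setminus\Gamma$ and $\varepsilon>0$, an $\varepsilon$-saddle point at level $V(\xi)$ exists for all sufficiently fine clocks.*

3. *(Verification.) Let $L_C,L_D\ge0$, let $v$ be a solution, and let $\xi\in K\setminus\Gamma$. Suppose that $v$ is uniformly bounded along the plays from $\xi$, and that each of these plays satisfies*
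$$\limsup v(\phi(t,j))=\limsup q(\phi(t,j)).\tag{6}$$
*Then, for each $\varepsilon>0$, an $\varepsilon$-saddle point at level $v(\xi)$ exists for all sufficiently fine clocks.*

### 4.1 Proof of Theorem 4.2

We first prove a comparison principle, a limit result for one-round inequalities, and a bound on the cost. These use only Assumption 2.1 and allow stage costs of either sign.

**Proposition 4.3** (Comparison). *Let $v$ be a supersolution, let $g\in C(K)$ satisfy $g\le v$, let $Q\subset K\setminus X$ be compact, and let $\rho>0$. Suppose that $z:K\to\mathbb R$ is usc, that $z\le g$ outside $Q$, and that $z$ is a $\rho$-subsolution wherever $z>g$. Then $z\le v$.*

**Proof.** Otherwise, $\delta:=\max_K(z-v)>0$ is attained at some $\bar x\in Q$, and $z(\bar x)>g(\bar x)$. Choose $\psi\in C(K)$ with $z-\delta\le\psi\le v$. If $\bar x\in\Gamma$, then

$$z(\bar x)+\rho\le\Lambda(\bar x,\psi+\delta)=\Lambda(\bar x,\psi)+\delta\le v(\bar x)+\delta=z(\bar x),$$

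which is impossible.

If $\bar x\in\Omega$, take a ball $B$ about $\bar x$ such that $B\cap K\subset\Omega$ and $\Delta_x$ is constant there. Let $(x_k,y_k)$ maximize

$$z(x)-v(y)-k|x-y|^2-|x-\bar x|^2$$

over $(B\cap K)^2$. The maximum is at least $\delta$. By semicontinuity and the definition of $\delta$,

$$x_k,y_k\to\bar x,\quad k|x_k-y_k|^2\to0,\quad z(x_k)\to z(\bar x),\quad v(y_k)\to v(\bar x).$$

Thus $z(x_k)>g(x_k)$ for large $k$. With $p_k:=2k(x_k-y_k)$, we obtain

$$H\big(x_k,z(x_k),p_k+2(x_k-\bar x),\psi+\delta\big)\ge\rho,\qquad H\big(y_k,v(y_k),p_k,\psi\big)\le0.$$

The jump entries of these two absorbing games differ by $o(1)$, uniformly in $u$, because $z(x_k)-v(y_k)\to\delta$. The same holds for the flow entries, because $F$ is locally Lipschitz and $|p_k||x_k-y_k|\to0$. This contradicts the Lipschitz property in Lemma 2.2. ∎

For a function $w:K\to\mathbb R$ that is bounded on bounded sets, and for $x\notin X$, define

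$$T^\pm_{h,\rho}w(x):=\operatorname{val}^\pm\big(c(x,\cdot)-\rho s(x,\cdot)+w(x^+(x,\cdot))\big).$$

Let $(w_\alpha)$ be a net of such functions that is locally bounded below, uniformly in $\alpha$. Put

$$v_0(x):=\sup_{\alpha_0,\ \delta>0}\ \inf\{w_\alpha(y):\alpha\ge\alpha_0,\ y\in K,\ |y-x|<\delta\}.$$

The *lower relaxed limit* of the net is the function $v$ equal to $v_0$ off $\Gamma$, and to $\liminf_{K\setminus\Gamma\ni y\to x}v_0(y)$ at $x\in\Gamma$. It is lsc and satisfies $v\ge v_0$. The modification on $\Gamma$ discards the layer in which only a few rounds remain before a forced jump.

**Proposition 4.4** (Limits of one-round inequalities). *Let $v$ be as above, let $h_\alpha\to0$ and $\rho_\alpha\to\rho$, and let $\bar x\in K\setminus X$ satisfy $v(\bar x)<\infty$. Suppose there are $\eta>0$ and a neighborhood $O$ of $\bar x$, disjoint from $X$, such that, for all large $\alpha$,*

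$$w_\alpha(y)\ge T^-_{h_\alpha,\rho_\alpha}w_\alpha(y)\quad\text{whenever }y\in O\cap K\text{ and }w_\alpha(y)<v(\bar x)+\eta.\tag{7}$$

*Then $v$ is a $\rho$-supersolution at $\bar x$.*

**Proof.** Fix $\psi\in C(K)$ with $\psi\le v$. Take $O$ open and so small that $\overline O$ is compact and misses $X$, and that $\Delta_y=\Delta_{\bar x}$ on $O\cap K$. Write $\mathcal A=\mathcal A_{\bar x}$ and

$$\Theta_\alpha(y,u):=c(y,u)-\rho_\alpha s(y,u)+w_\alpha(x^+(y,u))-w_\alpha(y).$$

The inequality in (7) reads $\operatorname{val}^-\Theta_\alpha(y,\cdot)\le0$.

The set $Y:=G(D\cap(\overline O\times U))$ is compact and, by (A5), misses $\Gamma$. Hence $\psi\le v_0$ on $Y$, and a finite covering gives

$$w_\alpha\ge\psi-o(1)\quad\text{uniformly on }Y.\tag{8}$$

*Step 1: points off the guard.* Let $y\in\Omega\cap O$ satisfy $v(y)<v(\bar x)+\eta$, and let $v-\zeta$ have a local minimum at $y$, where $\zeta\in C^1$. We show that

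$$H(y,v(y),\nabla\zeta(y),\psi)\le\rho.\tag{9}$$

After subtracting $|\cdot-y|^2$ from $\zeta$, the minimum is strict on $B\cap K\subset\Omega\cap O$ for a ball $B$ about $y$. Choose $y_\alpha$ that minimizes $w_\alpha-\zeta$ over $B\cap K$ up to an error $h_\alpha^2$. Along a subnet that realizes $v_0(y)$, strictness gives $y_\alpha\to y$ and $w_\alpha(y_\alpha)\to v(y)$.

For large $\alpha$, every flow from $y_\alpha$ lasts $h_\alpha$ and stays in $B$. Fix $\varepsilon>0$. For large $\alpha$ and all $u\notin\Delta_{\bar x}$,

$$\Theta_\alpha(y_\alpha,u)\ge c-\rho_\alpha h_\alpha+\zeta(x^+)-\zeta(y_\alpha)-h_\alpha^2\ge h_\alpha\big(\mathcal L_C(y,\nabla\zeta(y))(u)-\rho-\varepsilon\big).$$

For all $u\in\Delta_{\bar x}$, (8) gives

$$\Theta_\alpha(y_\alpha,u)\ge\mathcal L_D(y,\psi)(u)-v(y)-\rho-\varepsilon.$$

By (7) and the definition of $\mathcal A^h$,

$$\mathcal A^{h_\alpha}\big[\mathcal L_D(y,\psi)-v(y)\ \big|\ \mathcal L_C(y,\nabla\zeta(y))\big]\le\rho+\varepsilon.$$

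Passing to the limit proves (9). This settles the case $\bar x\in\Omega$.

Now let $\bar x\in\Gamma$, and put $a:=\mathcal L_D(\bar x,\psi)-\rho$ and $e:=\operatorname{val}a$. Suppose, for a contradiction, that $v(\bar x)<\mathcal A[a\,|\,e]$. Choose $r\ne e$ such that

$$v(\bar x)<r<v(\bar x)+\eta,\qquad \mathcal A[a-r\,|\,e-r]>0.\tag{10}$$

*Step 2: the case $e<r$.* By Lemma 2.2, $\mathcal A[a-r\,|-k]\ge0$ for every $k>0$. Therefore, for every $\varepsilon>0$ and every continuous $b$,

$$\mathcal A[a-r+\varepsilon\,|\,b]\ge\varepsilon.\tag{11}$$

Take $\varepsilon$ with $v(\bar x)<r-2\varepsilon$. By the definition of $v$ on $\Gamma$, there are points $y_0\in\Omega$ arbitrarily close to $\bar x$ with $v(y_0)<r-2\varepsilon$. For large $k$, the function $v+k|\cdot-y_0|^2$ has a local minimum at a point $y\in\Omega$ close to $y_0$, with $v(y)\le v(y_0)$. If $y$ is close enough to $\bar x$, then

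$$\mathcal L_D(y,\psi)-\rho-v(y)\ge a-r+\varepsilon\quad\text{on }\Delta_{\bar x}.$$

Thus (9) contradicts (11).

*Step 3: the case $e>r$.* By (10) and Lemma 2.2,

$$\operatorname{val}[a-r\,|\,t]>0\quad\text{for all small }t>0.\tag{12}$$

Choose $r'\in(v(\bar x),r)$ and take $\gamma$ from (A4). Choose a ball $B\subset O$ of radius $\delta$ about $\bar x$ such that, for $y\in B\cap K$ and large $\alpha$:

- $\gamma(y)\ge0$;
- $\langle\nabla\gamma(y),F(y,u)\rangle$ is bounded above by a negative constant for $u\notin\Delta_{\bar x}$;
- $L_D(y,u)-\rho_\alpha+w_\alpha(G(y,u))\ge a(u)-(r-r')$ whenever $(y,u)\in D$.

The last property is possible by (8). Define

$$\zeta(y):=r'-k\gamma(y)-k'|y-\bar x|^2,\qquad k,k'>0.$$

First choose $k'$ so that, for every $k$, we have $\zeta\le w_\alpha$ at the points of $B\cap K$ with $|y-\bar x|\ge\delta/2$. Then choose $k$ so that $\mathcal L_C(y,\nabla\zeta(y))-\rho_\alpha\ge1$ on $B\cap K$ for large $\alpha$. We claim that $w_\alpha\ge\zeta$ on $B\cap K$ for large $\alpha$.

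At any $y\in B\cap K$ with $w_\alpha(y)<\zeta(y)$, we have $w_\alpha(y)<r'$. Hence (7) applies, and every jump entry of $\Theta_\alpha(y,\cdot)$ is at least $a-r$. Such a point cannot lie on $\Gamma$, since that would give $0\ge\operatorname{val}(a-r)=e-r$. So $w_\alpha\ge\zeta$ on $B\cap\Gamma$.

Suppose that $d:=\inf_{B\cap K}(w_\alpha-\zeta)<0$. Put $t:=\min\{h_\alpha,-d\}/2$, and pick $y$ with $(w_\alpha-\zeta)(y)<d+t<0$. Then $y\in\Omega$ and $|y-\bar x|<\delta/2$, so flows from $y$ stay in $B$ when $\alpha$ is large. Each flow entry satisfies

$$\Theta_\alpha(y,u)\ge s(y,u)+(w_\alpha-\zeta)(x^+(y,u))-d-t.$$

If the flow lasts $h_\alpha$, the right side is at least $h_\alpha-t\ge t$. Otherwise the flow ends on $\Gamma$, and the right side is at least $-d-t\ge t$. Thus $0\ge\operatorname{val}[a-r\,|\,t]$, contrary to (12). This proves the claim.

It follows that $v(\bar x)\ge v_0(\bar x)\ge\zeta(\bar x)=r'$, which contradicts the choice of $r'$. ∎

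The *upper relaxed limit* of $(w_\alpha)$ is the negative of the lower relaxed limit of $(-w_\alpha)$. Exchanging the players and changing the signs of all costs gives the following statement.

**Corollary 4.5** (Exchange of players). *Let $(w_\alpha)$ be locally uniformly bounded, with upper relaxed limit $z$, and let $h_\alpha\to0$ and $\rho_\alpha\to\rho$. Let $\bar x\in K\setminus X$ and $\eta>0$. Suppose that, for large $\alpha$, the inequality $w_\alpha\le T^+_{h_\alpha,\rho_\alpha}w_\alpha$ holds at all points of a fixed neighborhood of $\bar x$ where $w_\alpha>z(\bar x)-\eta$. Then $z$ is a $\rho$-subsolution at $\bar x$.*

Given a compact set $Q\subset K\setminus X$, a function $g\in C(K)$, and a number $N$ with $N\ge g$ on $Q$, consider the equation

$$w=g\ \text{ on }K\setminus Q,\qquad w=\min\big\{N,\max\{g,T^\pm_{h,\rho}w\}\big\}\ \text{ on }Q.\tag{13$^\pm$}$$

The functions that equal $g$ off $Q$ and lie between $g$ and $N$ on $Q$ form a complete lattice. The right side of $(13^\pm)$ is a monotone map of this lattice into itself. By Tarski's fixed point theorem, each of the two equations has a solution.

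**Proposition 4.6** (Upper bound on the cost). *Let $v$ be a supersolution and let $g\in C(K)$ satisfy $g\le v$. Let $\xi\in K\setminus\Gamma$ with $v(\xi)<\infty$, and let $R\ge1$ and $\varepsilon>0$. For all small $h$, player $P_1$ has a feedback such that, against every strategy of $P_2$, there is a supermartingale $Z$ with*

$$Z_0\le v(\xi)+\varepsilon,\qquad Z_k\ge\sum_{l<k}c_l+g(x_k)\quad\forall k\le\sigma_R.\tag{14}$$

**Proof.** Put $Q:=Q_{2R}$ and $\rho:=\varepsilon/(20R)$. For small $h$, we have $x_k\in Q$ for all $k<\sigma_R$. Choose $M>0$, independent of $h$, such that $|c(x,u)|\le Ms(x,u)$, $g(x)\le M$, and $g(x^+(x,u))\le M$ for all $x\in Q$ and $u\in U$. Let $w_h$ solve $(13^+)$ with $N:=M(R+3)$.

The upper relaxed limit $z$ of $w_h$ as $h\to0$ equals $g$ off $Q$. Wherever $w_h>g$, we have $w_h\le T^+_{h,\rho}w_h$. By Corollary 4.5, $z$ is a $\rho$-subsolution wherever $z>g$. Proposition 4.3 gives $z\le v$. Since $\xi\notin\Gamma$, it follows that $w_h(\xi)\le v(\xi)+\varepsilon/2$ for small $h$.

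If $x\in Q$ and $w_h(x)<N$, then $w_h(x)\ge T^+_{h,\rho}w_h(x)$. At such a point, choose $\kappa_1(x)\in\mathcal P_1$ such that

$$\mathbb E_{\kappa_1(x)}\big[c-\rho s+w_h(x^+)\big]\le w_h(x)+\rho h\qquad\forall u_2\in U_2.$$

Elsewhere, choose $\kappa_1$ arbitrarily. Let $\nu$ be the first $k<\sigma_R$ with $w_h(x_k)=N$, or $\nu:=\sigma_R$ if there is no such $k$. Define

$$Z_k:=10\rho R+\sum_{l<k}(c_l-\rho s_l-\rho h)+w_h(x_k),\qquad k\le\nu,$$

and keep $Z$ constant after $\nu$. Then $Z$ is a supermartingale with $Z_0\le v(\xi)+\varepsilon$.

By (3), $\tau_k+hk\le10R$. Since $w_h\ge g$, this gives (14) for $k\le\nu$. If $\nu<k\le\sigma_R$, then $\sum_{\nu\le l<k}c_l+g(x_k)\le N=w_h(x_\nu)$, and (14) holds again. ∎

**Corollary 4.7** (Concatenation). *Let $v\in C(K)$ be a supersolution, and let $\xi\in K\setminus\Gamma$, $\varepsilon>0$, and $m_0\ge1$. For all sufficiently fine clocks that start at $m_0$, player $P_1$ has a strategy such that, against every strategy of $P_2$, there is a supermartingale $Y$ with*

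$$Y_0\le v(\xi)+\varepsilon,\qquad Y_k\ge\sum_{l<k}c_l+v(x_k)\quad\forall k.$$

*Processes are kept constant after a play ends. The symmetric statement holds for $P_2$ and continuous subsolutions.*

**Proof.** In block $m$, apply Proposition 4.6 from $\xi_m$ with $g=v$, $R=m$, and tolerance $\varepsilon_m:=2^{-m}\varepsilon$. This determines $\bar h_m(\xi_m)$ and a supermartingale $Z^m$. During block $m$, let $Y$ be the sum of $Z^m$, the stage cost of the earlier blocks, and $\sum_{i>m}\varepsilon_i$.

At the end of the block, $Z^m$ is at least the cost of the block plus $v(\xi_{m+1})$. Also, $Z_0^{m+1}\le v(\xi_{m+1})+\varepsilon_{m+1}$. Hence passing to the next block does not increase $Y$. The statement for $P_2$ follows by exchanging the players. ∎

We now prove Theorem 4.2 in four parts:

- a) construct a supersolution that $P_2$ can guarantee;
- b) show that $P_1$ can guarantee every supersolution above $q$;
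- c) derive the subsolution property from minimality;
- d) treat the untruncated cost.

For items 1 and 2, replace the stage costs by the left sides of (2) and the terminal cost by zero. This subtracts $q(\xi)$ from $\mathcal J$ and $\mathcal J_R$, and subtracts $q$ from sub- and supersolutions. In those items we may therefore assume that $q=0$ and $L_C,L_D\ge0$.

**a) Construction of $V$.** For integers $m\ge1$, let $w_{h,m}$ solve $(13^-)$ with $Q=Q_m$, $g=0$, $N=m$, and $\rho=1/m$. Let $V\ge0$ be the lower relaxed limit of $w_{h,m}$ as $h\to0$ and $m\to\infty$ jointly.

At points of $Q_m$ where $w_{h,m}<m$, we have $w_{h,m}\ge T^-_{h,1/m}w_{h,m}$. Thus Proposition 4.4 applies, with $\eta=1$, at every point of $K\setminus X$ where $V$ is finite. So $V$ is a supersolution.

Let $\xi\notin\Gamma$ and $r<V(\xi)$. There is $m$ such that $w:=w_{h,m}$ satisfies $w(\xi)>r$ for all small $h$. Fix such an $h$, put $R:=m^2$, and let $\delta>0$. Wherever $w(x)>0$, we have $w(x)\le T^-_{h,1/m}w(x)$. At such a point, choose $\kappa_2(x)\in\mathcal P_2$ with

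$$\mathbb E_{\kappa_2(x)}\big[c-s/m+w(x^+)\big]\ge w(x)-\delta\qquad\forall u_1\in U_1.$$

Elsewhere, choose $\kappa_2$ arbitrarily. Let $\nu$ be the first $k$ such that $w(x_k)=0$ or $k=\sigma_R$. Against any strategy of $P_1$, optional stopping and (3) give

$$\mathbb E\Big[\sum_{l<\nu}c_l-\frac{\tau_\nu}{m}+w(x_\nu)\Big]\ge w(\xi)-\frac{\delta(2R+5)}{h}.$$

If $w(x_\nu)>0$, then $\nu=\sigma_R$ and $x_\nu\in Q_m\subset Q_R$, so $\tau_\nu\ge m^2$. Since $w\le m$, we always have $w(x_\nu)\le\tau_\nu/m$. The expression inside the expectation is therefore at most $\mathcal J_R$. Taking $\delta$ small gives $\mathbb E\mathcal J_R\ge r$. Hence $\mathcal J^-(\xi)\ge V(\xi)$.

**b) Minimality and the value.** Let $v\ge0$ be any supersolution. If $v(\xi)<\infty$, Proposition 4.6 with $g=0$ gives, for every $R$ and $\varepsilon$ and all small $h$, a feedback of $P_1$ that guarantees $\mathbb E\mathcal J_R\le v(\xi)+\varepsilon$. Thus

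$$V(\xi)\le\mathcal J^-(\xi)\le\mathcal J^+(\xi)\le v(\xi).$$

This proves minimality. Taking $v=V$ completes the proof of item 1.

**c) The subsolution property.** Let $V$ be locally bounded. Suppose that the subsolution inequality for $\overline V$ fails at $\bar x$ for some continuous $\psi\ge\overline V$. We construct $\chi\in C^1$ and a ball $B$ of radius $\delta$ about $\bar x$, disjoint from $X$, such that:

- (i) $\chi(\bar x)<\overline V(\bar x)$, and $\chi\ge0$ on $B\cap K$;
- (ii) $\chi\ge V$ at the points of $B\cap K$ with $|y-\bar x|\ge\delta/2$;
- (iii) $H(y,\chi(y),\nabla\chi(y),\psi)\le0$ on $B\cap\Omega$, and $\Lambda(y,\psi)\le\chi(y)$ on $B\cap\Gamma$.

First let $\bar x\in\Omega$. Then some $\zeta\in C^1$ touches $\overline V$ from above at $\bar x$ and satisfies $H(\bar x,\zeta(\bar x),\nabla\zeta(\bar x),\psi)<0$. We must have $\zeta(\bar x)>0$. Otherwise $\zeta$ would have a local minimum at $\bar x$, and all entries in $H$ would be nonnegative by (A3). The function $\chi:=\zeta+|\cdot-\bar x|^2-\delta^2/4$ then satisfies (i)–(iii) for small $\delta$, by continuity of $H$.

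Next let $\bar x\in\Gamma$. Put $\lambda:=\Lambda(\bar x,\psi)\ge0$ and $e:=\operatorname{val}\mathcal L_D(\bar x,\psi)$, and choose $r\in(\lambda,\overline V(\bar x))$. Take $B$ so small that $\Delta_y$ is constant on $B\cap K$, the inequalities in (A4) hold uniformly there, and $\mathcal L_D(y,\psi)\le\mathcal L_D(\bar x,\psi)+r-\lambda$ wherever the left side is defined. Set

$$\chi:=r+k\gamma+k'|\cdot-\bar x|^2.$$

Choose $k'$ to obtain (ii). Then choose $k$ so that $\mathcal L_C(y,\nabla\chi(y))\le e-\lambda$ on $B\cap K$. Since $\chi\ge r$ there,

$$H(y,\chi(y),\nabla\chi(y),\psi)\le\mathcal A_{\bar x}[\mathcal L_D(\bar x,\psi)-\lambda\,|\,e-\lambda]=0\quad\text{on }B\cap\Omega,$$

and $\Lambda(y,\psi)\le r\le\chi(y)$ on $B\cap\Gamma$. So (i)–(iii) hold.

In either case, let $v:=\min\{V,\chi\}$ on $B\cap K$ and $v:=V$ elsewhere. By (i) and (ii), $v$ is nonnegative and lsc. Where $v=V$, it inherits the supersolution inequalities from $V$, because $v\le V$. Where $v=\chi<V$, these inequalities follow from (iii), (A3), and monotonicity, because every continuous minorant of $v$ is at most $\psi$.

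Thus $v$ is a nonnegative supersolution. By (i), $v<V$ at some point of $K\setminus\Gamma$ near $\bar x$, which contradicts part b). Hence $\overline V$ is a subsolution. If $V$ is finite and continuous, then $V=\overline V$, so $V$ is a solution.

**d) The untruncated cost.** Let $V$ be finite and continuous. By part a), there is an integer $R$ such that $P_2$ can guarantee $\mathbb E\mathcal J_R\ge V(\xi)-\varepsilon$ for all small $h$. Take $m_0=R$ and let $P_2$ use this feedback in the first block. Since $\mathcal J\ge\mathcal J_R$, the guarantee holds for $\mathcal J$.

For $P_1$, Corollary 4.7 gives $\mathbb E\sum_{l<k}c_l\le V(\xi)+\varepsilon$ for all $k$. Monotone convergence completes the proof of item 2.

For item 3, we return to the original costs. Refine the clock so that $v$ varies by at most $1/m$ along each flow round of block $m$. Every block has finitely many rounds, so (6) yields

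$$\mathcal J=\sum_kc_k+\limsup_k v(x_k).$$

Let $P_1$ use the strategy from Corollary 4.7. The supermartingale $Y$ is bounded below, so it converges almost surely. Its limit is at least $\mathcal J$, and Fatou's lemma gives $\mathbb E\mathcal J\le v(\xi)+\varepsilon$.

Let $P_2$ use the symmetric strategy. Then $\mathbb E[\sum_{l<k}c_l+v(x_k)]\ge v(\xi)-\varepsilon$ for all $k$. Apply monotone convergence to the sum and the reverse Fatou lemma to the bounded term. This gives $\mathbb E\mathcal J\ge v(\xi)-\varepsilon$. ∎

**Remark 4.8** (Connection with the pure equations). Suppose that each $U_i$ is a product of sets of flow inputs, jump inputs, and logic inputs. Suppose also that these inputs enter only $(F,L_C)$, $(G,L_D)$, and $\Delta$, respectively. Let a $C^1$ function $V$ satisfy the equations in [1, Theorem 4.1] on $K\setminus X$. Then $P_1$ has a pure input that makes all entries of $\mathcal L_C$ and $\mathcal L_D-V$ nonpositive, and $P_2$ has one that makes them nonnegative. Hence (4) and (5) hold. For these systems, the equations of [1] are thus a special case of ours, and (6) is the boundary condition used there.

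**Remark 4.9** (Transversality cannot be omitted). Let $X=\{(-1,0)\}$, $K=([0,2]\times\mathbb R)\cup X$, $\Delta=\emptyset$, and $\Gamma=\{(1,0)\}\cup(\{2\}\times\mathbb R)$. Take $F=(1,u_1)$ with $u_1\in\{-1,1\}$, $G=(-1,0)$, and $L_C=q=0$. Let $L_D$ be $0$ at $(1,0)$ and $1$ on $\{2\}\times\mathbb R$.

All assumptions hold except (A4) at $(1,0)$. From the origin, with $h=1/k$, the point $(1,0)$ can be reached exactly when $k$ is even. Hence $\mathcal J^-(0)=0$ and $\mathcal J^+(0)=1$.

## 5. Uniqueness and Asymptotic Stability

The next result gives continuity of the value from inequalities that do not involve the value itself. The function $W$ plays the role of a control Lyapunov function for $P_1$.

**Theorem 5.1** (Continuous value under strict dissipativity). *Let Assumptions 2.1 and 3.2 hold, with $K$ compact and $X$ nonempty. Suppose the following.*

1. *There is $S\in C^1(\mathbb R^n)$ with $S=q$ on $X$ such that (2) holds strictly at all states outside $X$ when $q$ is replaced by $S$.*
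2. *There is a bounded supersolution $W\ge q$ with $W(x)-q(x)\to0$ as $|x|_X\to0$.*

*Then $V$ is continuous and is the unique solution of (4) and (5) that equals $q$ on $X$.*

*Moreover, there is a function $\beta:(0,\infty)\to(0,\infty)$ with the following property. If $P_1$ uses its strategy from an $\varepsilon$-saddle point at level $V(\xi)$, then, against every strategy of $P_2$, $|\phi|_X\to0$ almost surely and*

$$\mathbb P\big(|\phi(t,j)|_X\ge r\text{ for some }(t,j)\big)\le\frac{V(\xi)-S(\xi)+\varepsilon}{\beta(r)}\qquad\forall r>0.\tag{15}$$

Since $V-S$ is continuous and vanishes on $X$, (15) expresses stability in probability. Condition 2 is also necessary for the first conclusion, as one may take $W=V$.

**Proof.** Let $z$ be a subsolution with $z=q$ on $X$. Let $v$ be a supersolution that has a continuous minorant $g$ with $g=q$ on $X$. We claim that $z\le v$.

For $\theta\in(0,1)$ and $\eta>0$, put $\tilde z:=\theta z+(1-\theta)S-\eta$. The set $Q:=\{\tilde z\ge g\}$ is compact and misses $X$. On $Q$, the expressions in condition 1 are at least some $\ell>0$.

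The affine map that takes $z$ to $\tilde z$ also relates their test functions and their continuous majorants. Under this correspondence, at states in $Q$, each entry of $\mathcal L_C$ and $\mathcal L_D-\tilde z$ is at least $\theta$ times the corresponding entry for $z$, plus $(1-\theta)\ell$. By Lemma 2.2, $\tilde z$ is a $(1-\theta)\ell$-subsolution on $Q$. Proposition 4.3 gives $\tilde z\le v$. Letting $\theta\to1$ and $\eta\to0$ proves the claim.

By Theorem 4.2, $V=q$ on $X$ and $q\le V\le W$ off $\Gamma$. Hence $\overline V$ is a subsolution equal to $q$ on $X$. The claim with $(z,v,g)=(\overline V,V,q)$ gives $\overline V\le V$, so $V$ is continuous and is a solution. Applying the claim to two solutions, with $g=v$, gives uniqueness.

For the remaining assertions, let $\mathcal J^S$ be the total of the stage costs $L_C+\langle\nabla S,F\rangle$ and $L_D+S\circ G-S$ along a play. Let $M>0$ bound $|F|$ on $K\times U$.

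After any time at which $|\phi|_X\ge r$, the play either jumps from the set $\{|x|_X\ge r/2\}$ or flows in this set for time at least $r/(2M)$. Indeed, the rounds cannot accumulate in finite hybrid time inside this set, because a block of large index $m$ that stays there lasts at least $m$. By condition 1 and compactness, the remainder of $\mathcal J^S$ is at least some $\beta(r)>0$ that depends only on $r$ and the data.

The cost $\mathcal J$ is bounded below and $\mathbb E\mathcal J\le V(\xi)+\varepsilon$. Since $S$ and $q$ are bounded on $K$, $\mathcal J^S$ is finite almost surely. Its remainders tend to zero, so $|\phi|_X\to0$. It follows that $\mathcal J^S=\mathcal J-S(\xi)$ almost surely, and Markov's inequality gives (15). ∎

## 6. Applications

In each example $q=0$. We exhibit a $C^1$ solution, which also serves as $W$, and a function $S$. Theorem 5.1 then identifies the solution with the value.

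### 6.1 Inspection with a costly watch

This is a continuous-time inspection game in the spirit of [14]. Let $K=[0,1]$, $X=\{0\}$, $\Gamma=\emptyset$, $F=-1$, and $G=0$. Player $P_1$ either idles at no cost or watches at a cost $k>0$ per unit time. Player $P_2$ either waits or strikes, and a strike triggers the jump. A strike costs $d>0$ if $P_1$ is idle, and nothing otherwise.

Since only $P_2$ triggers jumps, the sign of $f_h$ does not depend on $h$. With $p$ the probability of watching, (4) becomes

$$\min_{p\in[0,1]}\max\{(1-p)d-V,\ pk-V'\}=0.$$

It is solved by $V(x)=d(1-e^{-kx/d})$, with $p=e^{-kx/d}$. We may take $S(x)=-x$.

With pure strategies, $P_1$ can guarantee only $\min\{kx,d\}$ and $P_2$ only $0$. Solving the flow and jump games separately also gives $0$, which is the cost for a defender who can react to the strike.

### 6.2 Timing with a deadline

Let $K=[0,1]\cup\{-1\}$, $X=\{-1\}$, $\Gamma=\{0\}$, $F=G=-1$, and $U_i=\{0,1\}$. Every input other than $(0,0)$ triggers a jump. Let $L_C=0$. Let $L_D=1+x$ if $u_1\ne u_2$, and $L_D=0$ otherwise.

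Consider an absorbing game on this trigger set whose two off-diagonal entries equal $a_0$ and whose diagonal entries are smaller. Its limit value is $a_0$. Indeed, $f_h(r)<0$ for $r>a_0$. For $r<a_0$, player $P_2$ obtains $f_h(r)>0$ for small $h$ by choosing $1$ with probability $\sqrt h$.

It follows that $V(x)=1+x$ satisfies (4) and (5). We may take $S=-V$. On the other hand,

$$\operatorname{val}\big[\mathcal L_D-V\ \big|\ \mathcal L_C\big]=-\frac{1+x}{2+x}\ne0\quad\text{on }\Omega,\qquad \operatorname{val}\mathcal L_D(0,V)=\tfrac12\ne V(0).$$

Thus replacing the min-max by a one-shot mixed value gives the wrong equation, both off the guard and on it.

### 6.3 Bouncing ball under attack

Let $x=(x_p,x_v)$, $E(x)=x_p+x_v^2/2$, and

$$K=\{x_p\ge0,\ E\le1\},\quad X=\{0\},\quad\Gamma=\{x\in K:x_p=0,\ x_v<0\},\quad\Delta=\emptyset.$$

Take $F=(x_v,-1)$, $G=(0,-\lambda(u)x_v)$, and $U_i=\{0,1\}$. The restitution coefficient $\lambda(u)$ is $\lambda_1$ if $u_1=u_2$ and $\lambda_2$ otherwise, where $0<\lambda_1<\lambda_2<1$. Let $L_C=0$ and $L_D=E$.

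Condition (A4) holds with $\gamma=x_p$. Equations (4) and (5) are solved by

$$V=\frac{2E}{2-\lambda_1^2-\lambda_2^2}.$$

For $S=-x_vE/4$, the two expressions in (2) are $E/4$ and $E\,\big(1-|x_v|(1+\lambda^3)/4\big)$. Both are positive off $X$. Every nontrivial play is Zeno, and the pure min-max and max-min of the jump game differ.

## 7. Further Connections with the Literature

If $D=\emptyset$, then (4) is the mixed Isaacs equation of [8, 9]. If $C=\emptyset$, it is the Shapley equation of a discrete-time game. If one player alone decides whether to jump, and flow and jump inputs are chosen separately, (4) is a quasi-variational inequality of the kind used in hybrid control. Transversality and separation conditions like (A4) and (A5) are customary in that theory [3, 15], where they are used to exclude Zeno solutions.

The closest precedents for the local game are [12] and [13]. The latter applies viscosity arguments to absorbing games, with the elapsed fraction of the game as the continuous variable. The game in (5) has a constant nonabsorbing payoff and is a recursive game in the sense of Everett [16]. To our knowledge, these limit values have not previously been used as the Hamiltonian and the guard condition of a controlled hybrid system.

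The proof adapts several standard methods. Relaxed limits of monotone schemes come from [17]. Doubling of variables and the local modification in part c) come from viscosity theory [18]. Describing a discontinuous value as a least supersolution, and approaching a target through its neighborhoods, are familiar from time-optimal control and pursuit games [7, 19]. The additional ingredients are the absorbing-game limit in Step 1 of Proposition 4.4 and the analysis of the last rounds before the guard in Steps 2 and 3.

## 8. Conclusion and Future Work

We considered hybrid games with compact input sets, locally constant triggering rules, and transversal guards that jumps do not hit. When the terminal cost is a storage function, these games have a mixed value in the sense of Definition 3.3. It is the least supersolution of (4) and (5) above the terminal cost. Under the additional conditions of Theorem 5.1, it is the unique solution equal to the terminal cost on the terminal set, and nearly optimal play stabilizes that set in probability.

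Unbounded inputs, trigger regions with general state-dependent boundaries, and jumps that land on the guard are not treated here. Convergence rates in the sampling period also remain open.

## A. Appendix

**Proof of Lemma 2.2.** We use the derived-game argument of [20, 12]. Fix $r$ and write $f_h(r)=\operatorname{val}(A+hB)$, where $A:=[a-r\,|\,0]$ and $B:=[0\,|\,b-r]$ are continuous. We first show that $\Phi(r):=\lim_{h\to0}f_h(r)/h$ exists in $[-\infty,\infty]$. This is clear if $\operatorname{val}A\ne0$.

Suppose that $\operatorname{val}A=0$. Let $M_i$ be the set of optimal Borel probabilities of $P_i$ in the game $A$. These sets are nonempty, convex, and weakly compact. By the minimax theorem, $B$ has a value $d$ on $M_1\times M_2$, and $P_1$ has an optimal $\mu_1\in M_1$ in this restricted game.

Let $\mu_2^h$ be optimal for $P_2$ in $A+hB$. Then

$$f_h(r)\le(A+hB)(\mu_1,\mu_2^h)\le hB(\mu_1,\mu_2^h).$$

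Every weak limit point of $\mu_2^h$ as $h\to0$ belongs to $M_2$. Hence $\limsup f_h(r)/h\le d$. Exchanging the players gives $\liminf f_h(r)/h\ge d$, so $\Phi(r)=d$.

Now suppose that $\liminf\mathcal A^h<r<r'<\limsup\mathcal A^h$. The signs of $f_h$ along suitable sequences give $\Phi(r)\le0\le\Phi(r')$. This contradicts $\Phi(r')\le\Phi(r)-(r'-r)$. Since $\mathcal A^h$ lies between the minimum and the maximum of $[a\,|\,b]$, its limit exists and is finite.

The properties in item 1 hold for each $\mathcal A^h$ by its definition, and they pass to the limit.

For item 2, if $\mathcal A[a\,|\,b]>0$, then $\operatorname{val}[a\,|\,tb]=f_t(0)>0$ for all small $t$. Taking $t=kh$ shows that $\mathcal A^h[a\,|\,kb]>0$ for small $h$. Hence $\mathcal A[a\,|\,kb]\ge0$. ∎
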